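# On the number of scenarios needed for two-stage stochastic set cover with a given set system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear relaxation of the two-stage stochastic set cover problem, where the scenario distribution is accessible only by sampling and second-stage costs are at most $\lambda$ times first-stage costs. For every set system we determine, up to logarithmic factors, the sample size needed for relative accuracy $\kappa$ in the worst case over costs and distributions. It is $\lambda D\kappa^{-2}$, where $D$ is the largest ratio $|V|/t$ such that every subset of some set $V$ of elements splits into at most $t$ traces of the system on $V$. The upper bound is attained in polynomial time by averaging solutions of sample average approximations. Besides a factor $\log(\lambda D/\kappa)$, it has a doubly logarithmic dependence on the smaller of the number of elements and the spread of the first-stage costs. The lower bound applies to all methods with confidence $0.9$, for $\lambda\ge4$ and $\kappa\le1/40$. For disks in the plane with first-stage costs of bounded spread, the sample size is independent of the dimensions of the problem.

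## 1 Introduction

The subject of this paper is the two-stage linear program

$$
\operatorname*{Min}_{x\ge0}\ \big\{f(x):=c\cdot x+\mathbb E[F_A(x)]\big\},\tag{1}
$$

$$
F_A(x):=\min_{r\ge0}\big\{d\cdot r:\ z_e(r)\ge1-z_e(x),\ e\in A\big\},\qquad z_e(x):=\sum_{S:\,e\in S}x_S.\tag{2}
$$

The vectors are indexed by a family $\mathfrak S$ of $m$ sets, whose union $U$ has $n\ge1$ elements. The scenario $A$ is a random subset of $U$. Its distribution is arbitrary and unknown, but independent realizations can be drawn. The costs satisfy $c_S>0$ and $0\le d_S\le\lambda c_S$, with $\lambda\ge1$. We write $\mathsf{Opt}$ for the optimal value of (1) and call $x\ge0$ *$\kappa$-optimal* if $f(x)\le(1+\kappa)\mathsf{Opt}$. The *spread* of the costs is $W:=\max_Sc_S/\min_Sc_S$. The sample average approximation (SAA) of (1) replaces the expectation by the average over a sample.

Shmoys and Swamy [21] showed that polynomially many scenarios suffice to find a $\kappa$-optimal point, and that this number must grow linearly with $\lambda$. Nemirovski and Shapiro [18] proved that the SAA method succeeds with about $m^3n^4\lambda^6\kappa^{-2}$ scenarios. Other estimates for this method are given in [2, 7, 22]. They all grow at least linearly with $m$, as SAA estimates for general convex problems must [5, 9]. Mirror descent reaches a given absolute accuracy over a simplex with a sample size logarithmic in $m$ [17]. Samples of size about $\lambda$ give constant approximation factors for some special covering problems [11], and logarithmic factors in a related model of set cover [10].

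These results leave open which property of a set system makes sampling expensive. We answer this question. A *trace* on $V\subset U$ is a set $S\cap V$ with $S\in\mathfrak S$.

**Definition.** The *partition dimension* $D=D(\mathfrak S)$ is the largest ratio $|V|/t$, over $V\subset U$ and integers $t\ge1$, such that every subset of $V$ is a union of at most $t$ pairwise disjoint traces on $V$.

Our main result (Theorem 2) is that, for every $\mathfrak S$, the worst-case sample size is $\lambda D\kappa^{-2}$ up to logarithmic factors. The Vapnik–Chervonenkis (VC) dimension cannot play this role. It is bounded for disks, for rectangles and for lines in the plane, whereas the largest $D$ for these three classes is, respectively, bounded, roughly $\log\log n$, and roughly $\log n$.

The VC dimension of $t$-fold unions is a classical quantity [3, 8], and $D$ is a disjoint version of it, counted per set. Our sample size is proportional to this dimension per set, although a solution may use arbitrarily many sets and the elements of a scenario may be arbitrarily dependent. The reason is Theorem 1: a system with few disjoint unions has most of its small sets assembled from a short weighted list of pieces. This is a kind of converse to arguments based on shallow cell complexity [6], which assume a bound on the number of small traces.

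The algorithm is a form of bagging [4]. The leave-one-out analysis of bagging in Lemma 3 is close in spirit to the work of Montasser [16] and of Hanneke and Shaeiri [12] on robust classification.

Section 2 contains the combinatorial result. In section 3 we state the main theorem and prove its upper estimate. Lower estimates are derived in section 4, and section 5 treats geometric examples. Logarithms are natural unless a base is shown, $O(1)$ stands for positive absolute constants, and $\mu(T):=\sum_{e\in T}\mu(e)$.

## 2 Estimates for set systems

The dimension $D$ does not increase when we pass to a subfamily or to traces. It is at least $1$ and at least the VC dimension. Counting unions gives $D\le\log_2(m+1)$.

For real $t\ge1$, the unions of at most $t$ disjoint traces on a $v$-element set form a class of VC dimension at most $tD$. By the Sauer–Shelah lemma [20], their number is at most

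$$
\sum_{i\le tD}\binom vi\le\theta^{-tD}\exp(\theta v)\qquad\text{for every }\theta\in(0,1].\tag{3}
$$

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ be an integer and $D\ge1$. Let $\mathfrak F$ be a family of subsets of a $v$-element set $V$, each of size at most $k$, whose partition dimension is at most $D$. Let $P$ be a probability distribution on $\mathfrak F$. Then there are numbers $\phi(T)\in[0,1]$, $\emptyset\ne T\subset V$, with*

$$
\sum_T|T|\,\phi(T)\le v/k,\tag{4}
$$

*such that, with $P$-probability at least $1-1/k$, the set $S$ has a partition $T_1,\dots,T_J$ satisfying*

$$
\prod_{j=1}^J\phi(T_j)\ge k^{-C_0D}.\tag{5}
$$

We first construct covers instead of partitions. The partitions will be obtained by intersecting two covers.

**Lemma 1** *In the setting of Theorem 1, suppose that $k$ exceeds a suitable absolute constant, $v\ge k^8$, all members of $\mathfrak F$ are nonempty, and $P\{S:e\in S\}\le2k^2/v$ for all $e$. Let a set $Z(S)\subset V\setminus S$ of size at most $k^2$ be given for each $S$. Then there is $\psi:\mathfrak F\to[0,1]$ such that, with $P$-probability at least $3/4$, the set $S$ has both of the following properties:*

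*(i) $\sum_{C:\,e\in C}\psi(C)\le k^{-3}$ for every $e\in S$;*

*(ii) $S$ is covered by pairwise disjoint sets $C_1,\dots,C_J\in\mathfrak F$, each meeting $S$ and missing $Z(S)$, with $\prod_j\psi(C_j)\ge k^{-O(1)D}$.*

**Proof.** Discard the sets of probability zero. Put $\rho:=v/k^7\ge k$ and $p_S:=\rho P(S)$. Then

$$
\sum_{S:\,e\in S}p_S\le2k^{-5},\qquad e\in V.\tag{6}
$$

Let $\eta$ be the random subfamily containing each $S$ independently with probability $p_S$. Let $Y(\eta)$ be the union of those members of $\eta$ which meet no other member. Say that $S$ *fits* a set $Y$ if $S\subset Y$ and $Y\cap Z(S)=\emptyset$. Define

$$
\pi(S):=\mathsf{Prob}\{S\text{ fits }Y(\eta)\},\qquad\beta:=k^{-6000D},\qquad\mathfrak B:=\{S:\pi(S)<\beta\}.
$$

*Step 1: $P(\mathfrak B)\le1/20$.* Suppose the contrary, and let $\mathfrak B_Y$ consist of the members of $\mathfrak B$ which fit $Y$. Consider the events

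$$
|\eta|\le10\rho,\qquad\sum_{S\in\mathfrak B_{Y(\eta)}}p_S\le10\beta\rho,\qquad|\eta\cap\mathfrak B_{Y(\eta)}|\ge\rho/80.\tag{7}
$$

By Markov's inequality, each of the first two fails with probability at most $1/10$. For the third, Chebyshev's inequality gives $|\eta\cap\mathfrak B|\ge\rho/40$ except with probability $80/\rho$. A member $S$ of $\eta$ fits $Y(\eta)$ whenever no other member meets $S\cup Z(S)$. By (6), the expected number of members which do not fit is therefore at most $4\rho k^{-3}$. So for large $k$ the three events hold together with probability at least $1/2$.

On the other hand, when $|\eta|\le10\rho$, estimate (3) with $\theta=k^{-7}$ leaves at most $k^{71\rho D}$ possibilities for $Y(\eta)$. Fix one of them, $Y$, with $\sum_{S\in\mathfrak B_Y}p_S\le10\beta\rho$. The probability that $\eta$ contains at least $j:=\lceil\rho/80\rceil$ members of $\mathfrak B_Y$ is at most $(10\beta\rho)^j/j!\le(2400\beta)^{\rho/80}$. Hence (7) holds with probability at most

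$$
\big[k^{71D}(2400\beta)^{1/80}\big]^\rho<1/2,
$$

which is a contradiction.

*Step 2: construction of $\psi$.* Let $\xi_C$, $C\in\mathfrak F$, be independent and uniform on $(0,1)$, and put

$$
\psi(C):=\min\{1,(p_C/\xi_C)^2\}.
$$

Since $\mathbb E\psi(C)\le2p_C$, estimate (6) and Markov's inequality show that (i) fails for a given $S$ with probability at most $4/k$.

Fix $S\notin\mathfrak B$, and let $Q$ be the law of $\eta$ conditioned on the event that $S$ fits $Y(\eta)$. We generate a family $\eta^S$ with law $Q$ by a sequential coupling, as in Marton [14]. Go through $\mathfrak F$ in a fixed order. Let $q_C$ be the $Q$-probability that $C$ is included, given the earlier decisions, and include $C$ if $\xi_C\le q_C$. Given the earlier decisions, the expectation of $\mathbf 1\{C\in\eta^S\}\log^+(\xi_C/p_C)$ is zero if $q_C\le p_C$. Otherwise it equals

$$
q_C\log\frac{q_C}{p_C}-q_C+p_C\le q_C\log\frac{q_C}{p_C}+(1-q_C)\log\frac{1-q_C}{1-p_C}.
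$$

The right-hand side is nonnegative in both cases. By the chain rule, the sum of its expectations is the relative entropy of $Q$ with respect to the law of $\eta$, that is, $\log(1/\pi(S))$. Thus

$$
\mathbb E\sum_{C\in\eta^S}\log\frac1{\psi(C)}\le2\log\frac1\beta,
$$

and $\prod_{C\in\eta^S}\psi(C)\ge\beta^{40}$ with probability at least $19/20$. Since $S$ fits $Y(\eta^S)$, those members of $\eta^S$ which meet $S$ and meet no other member then satisfy (ii).

The total failure probability, over $\xi$ and $S\sim P$, is at most $1/20+1/20+4/k\le1/4$. Some realization of $\xi$ therefore has the required property. ∎

**Proof of Theorem 1.** It suffices to prove, for large $k$, a weaker statement with $2v/k$ in (4) and with probability $1/2$ in place of $1-1/k$. Indeed, apply that statement $\lceil\log_2k\rceil$ times, with $k$ replaced by a large constant multiple of $k^2$, each time conditioning $P$ on the sets not yet partitioned. The maximum of the resulting functions satisfies the theorem.

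If $v<k^8$, then $|\mathfrak F|\le(v+1)^D\le k^{8D}$. We take $\phi=k^{-8D-2}$ on the nonempty members of $\mathfrak F$ and zero elsewhere, and use one-part partitions.

Let $v\ge k^8$. The set $X:=\{e:P\{e\in S\}>k^2/v\}$ has at most $v/k$ elements. Put $\phi(\{e\}):=1$ for $e\in X$. It remains to partition $S\setminus X$, adding at most $v/k$ to the sum in (4). If $S\setminus X$ is empty with probability at least $1/2$, we are done. Otherwise replace $S$ by $S\setminus X$ and condition on its being nonempty. The assumptions of Lemma 1 now hold.

Apply Lemma 1 with $Z(S)=\emptyset$. This gives a function $\psi_1$ and, for most $S$, a first cover, which has at most $k$ members. Let $Z(S)$ be the union of this cover minus $S$, or the empty set if there is no first cover. A second application gives $\psi_2$ and a second cover. Both applications succeed with probability at least $1/2$, and in that case *the unions of the two covers intersect exactly in $S$*.

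Call $e$ *light* if $\sum_{C\ni e}\psi_i(C)\le k^{-3}$ for $i=1,2$. Form a bipartite graph on two copies of $\mathfrak F$, with vertex weights $\psi$ given by $\psi_1$ and $\psi_2$ respectively. Join vertices from different copies when they share a light element. The neighbors of any vertex have total weight at most $k^{-2}\le1/4$.

Define the weight of a set of vertices as the product of their weights. Let $w_j(a)$ be the total weight of the connected vertex sets of size at most $j$ which contain $a$. The usual cluster expansion induction (cf. [13]) gives $w_j(a)\le2\psi(a)$. Namely, removing $a$ leaves components each containing a neighbor of $a$, so

$$
w_j(a)\le\psi(a)\prod_{b\sim a}\big(1+w_{j-1}(b)\big)\le\psi(a)\exp(1/2)\le2\psi(a).
$$

The non-isolated vertices contain light elements and so have total weight at most $2vk^{-3}$. Hence the connected sets $\Gamma$ with at least two vertices have total weight at most $4vk^{-3}$.

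For such $\Gamma$, let $T(\Gamma)$ be the set of elements covered by members of $\Gamma$ from both copies. For $T\subset V\setminus X$ with $1\le|T|\le k$, let $\phi(T)$ be the total weight of all $\Gamma$ with $T(\Gamma)=T$, truncated at $1$. All values not yet defined are zero. This adds at most $4vk^{-2}\le v/k$ to the sum in (4).

Finally, let both applications of Lemma 1 succeed for $S$, and consider the subgraph induced by its two covers. Every $e\in S$ is light and lies in exactly one member of each cover, and these two members are adjacent. Therefore the sets $T(\Gamma)$, where $\Gamma$ runs over the components of this subgraph, partition $S$. The product of their $\phi$-values is at least the product of the weights of all members of both covers, which is at least $k^{-O(1)D}$. ∎

## 3 Sample size estimates for relative accuracy

Put $\ell:=2+\log_2\min\{n,W\}$. The following is our main result.

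**Theorem 2** *Let $\mathfrak S$ be any set system, and let $D=D(\mathfrak S)$.*

*(i) Let $\kappa,\alpha\in(0,1/2]$ and*

$$
N\ge O(1)\,\frac{\lambda D}{\kappa^2}\,\log\Big(\frac{\lambda D\ell}{\kappa}\Big)\log\frac1\alpha.\tag{8}
$$

*There is a randomized algorithm which, for all admissible costs and every distribution, uses at most $N$ scenarios and returns a $\kappa$-optimal point with probability at least $1-\alpha$. Its running time is polynomial in $N$ and the size of the data.*

*(ii) Let $\lambda\ge4$ and $0<\kappa\le1/40$. There are a subfamily of $\mathfrak S$ and costs on it, with $d\le\lambda c$ and $W\le2^{13}$, for which any method that returns a $\kappa$-optimal point with probability at least $0.9$ under every distribution needs sample size*

$$
N\ge O(1)\,\frac{\lambda D}{\kappa^2}\cdot\frac{\log\lambda}{\log(\lambda D)}.\tag{9}
$$

Thus, for a class of set systems closed under taking subfamilies, the sample size is bounded in terms of $\lambda,\kappa,\alpha$ and $W$ alone if and only if $D$ is bounded on the class. If the spread is unrestricted, (ii) holds for $\mathfrak S$ itself, since the remaining sets can be given prohibitive costs. The algorithm needs $D$, or an upper bound on it, only to choose the sample size.

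The rest of this section proves (i). Fix $\varepsilon\in(0,1/12]$ and an even number

$$
M=2q\ge O(1)\,\lambda D\varepsilon^{-2}\log(\lambda D\ell/\varepsilon),\tag{10}
$$

with a sufficiently large constant. In particular $M\ge\lambda$ and $M\ge1/\varepsilon$. Below, $I$ is a uniformly random $q$-element subset of $\{1,\dots,M\}$ and $I^c$ is its complement. For vectors $\mu_1,\dots,\mu_M$ we write $\mu_I:=\sum_{i\in I}\mu_i$ and $\mu:=\sum_{i=1}^M\mu_i$.

**Lemma 2** *Let $\mu_1,\dots,\mu_M\in\mathbb R^U_+$ satisfy $\mu_i(S)\le\lambda c_S$ for all $i$ and $S$. Let $x_I\ge0$ depend on $I$ in an arbitrary way, and put $\bar x:=\mathbb E_Ix_I$. Then*

$$
\mathbb E_I\sum_{e\in U}\Big[\mu_I(e)\min\{1,z_e(x_I)\}-(1+\varepsilon)\mu_{I^c}(e)z_e(x_I)\Big]\le\varepsilon\mu(U)+\varepsilon M\,c\cdot\bar x.\tag{11}
$$

**Proof.** *Step 1: cost classes.* For $b$ an integer power of two, put

$$
\mathfrak S_b:=\{S:b/2<c_S\le b\},\qquad U_b:=\Big\{e\in\bigcup\mathfrak S_b:\ \mu(e)>b/n\Big\},\qquad X_b:=\sum_{S\in\mathfrak S_b}\bar x_S.
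$$

For $e\in U_b$ we have $b/n<\mu(e)\le M^2b$. Also, at most $2+\log_2W$ classes are nonempty. Hence each element belongs to at most $\ell+2\log_2M\le\ell M$ of the sets $U_b$.

Let $\Phi_b$ be the left-hand side of (11) with $e$ restricted to $U_b$ and $x_I$ restricted to $\mathfrak S_b$. The function $\min\{1,\cdot\}$ is subadditive, and $\mu(S\setminus U_b)\le b$ for $S\in\mathfrak S_b$. So the left-hand side of (11) is at most $\sum_b(\Phi_b+bX_b)$. With $k:=\lceil2\ell M^4\rceil$, we shall prove that

$$
\Phi_b\le\frac{\varepsilon}{\ell M}\,\mu(U_b)+\big(2+18C_0\lambda D\varepsilon^{-1}\log k\big)\,bX_b.\tag{12}
$$

Since $\sum_bbX_b\le2c\cdot\bar x$, summing (12) and using (10) gives (11).

*Step 2: reduction to small sets.* Fix $b$ and put $u:=\lambda b/M$. For $e\in U_b$, let $\nu_i(e)/u$ be independent Poisson variables with means $\mu_i(e)/u$, also independent of $I$. Put $\nu_i(e):=0$ outside $U_b$. As $\Phi_b$ is linear in the $\mu_i$, it is the expectation of the same expression with $\nu_i$ in place of $\mu_i$.

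Call $S\in\mathfrak S_b$ *regular* if $\nu_i(S)\le2\lambda b$ for all $i$. Each $\nu_i(S)/u$ is Poisson with mean at most $M$, so $S$ is irregular with probability at most $M\exp(-M/3)$. Moreover $\mathbb E\,\nu(S)^2\le2M^4b^2$. Since $M$ is large, the Cauchy–Schwarz inequality gives

$$
\mathbb E\big[\nu(S)\mathbf 1\{S\text{ is irregular}\}\big]\le b.\tag{13}
$$

Now fix the $\nu_i$, and let $V$ be the support of $\nu$. Then $|V|\le\nu(U)/u$, and a regular set has at most $2M^2\le k$ elements in $V$. Apply Theorem 1 to the traces of the regular sets, with probabilities proportional to $\bar x_S$. (If these weights all vanish, take $\phi=0$.) We may assume that $\phi$ is supported on subsets of these traces. Call a regular set *good* if its trace has a partition satisfying (5). Then

$$
\sum_{S\text{ regular, not good}}\bar x_S\,\nu(S)\le2\lambda Mb\,X_b/k\le bX_b.\tag{14}
$$

Note that $\phi$ does not depend on $I$.

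*Step 3: unbalanced pieces.* Call a set $T$ with $\phi(T)>0$ *unbalanced* if

$$
\nu_I(T)-(1+\varepsilon)\nu_{I^c}(T)>18\lambda b\,\varepsilon^{-1}\log(1/\phi(T)).
$$

We claim that this has probability at most $\phi(T)$. Put $a_i:=\nu_i(T)/(2\lambda b)\in[0,1]$, $a:=\sum_ia_i$ and $\tau:=\varepsilon/(2+\varepsilon)$. Any $j$ given indices all belong to $I$ with probability at most $2^{-j}$. Expanding the product therefore gives

$$
\mathbb E_I\exp(\tau a_I)\le\prod_i\Big(1+\frac{\exp(\tau a_i)-1}2\Big)\le\exp\Big(\frac{\tau+\tau^2}2\,a\Big)=\exp\Big(\tau\,\frac{1+\varepsilon}{2+\varepsilon}\,a\Big).
$$

Equivalently, $\mathbb E_I\exp\{\frac{\tau}{2+\varepsilon}[a_I-(1+\varepsilon)a_{I^c}]\}\le1$. As $\tau/(2+\varepsilon)\ge\varepsilon/9$, the claim follows from Markov's inequality.

Let $B_I$ be the union of the unbalanced sets. By (4),

$$
\mathbb E_I\,\nu(B_I)\le2\lambda Mb\sum_T\phi(T)\le\frac{2M^2}k\,\nu(U)\le\frac\varepsilon{\ell M}\,\nu(U).\tag{15}
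$$

For a good set $S$, we sum over those parts of its partition which are not unbalanced and use (5):

$$
\nu_I(S\setminus B_I)\le(1+\varepsilon)\nu_{I^c}(S)+18C_0\lambda bD\varepsilon^{-1}\log k.\tag{16}
$$

Bound $\min\{1,z_e\}$ by $1$ on $B_I$ and by $z_e$ elsewhere. The sum which defines $\Phi_b$, with $\nu_i$ in place of $\mu_i$, is then at most

$$
\nu(B_I)+\sum_{S\in\mathfrak S_b}x_{I,S}\big[\nu_I(S\setminus B_I)-(1+\varepsilon)\nu_{I^c}(S)\big].
$$

Estimate the bracket by (16) for good sets and by $\nu(S)$ for the others. Taking expectations over $I$ and then over the $\nu_i$, and using (13)–(15), we obtain (12). ∎

Fix any deterministic rule for selecting an optimal solution of an SAA problem. Given $2q-1$ independent scenarios, let $\tilde x$ be the average of the SAA solutions over all subsamples of size $q$. Put $\gamma:=(1+\varepsilon)/(1-2\varepsilon)$.

**Lemma 3** *Under (10), $\mathbb E f(\gamma\tilde x)\le(1+6\varepsilon)\mathsf{Opt}$.*

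**Proof.** Draw $M$ scenarios $A_1,\dots,A_M$ and write $F_i:=F_{A_i}$. Let $x_I$ be the SAA solution for the subsample $I$, and put

$$
\bar x:=\mathbb E_Ix_I,\qquad x^{(i)}:=\mathbb E_I[x_I\mid i\notin I]=2\,\mathbb E_I\big[\mathbf 1\{i\notin I\}x_I\big].
$$

Then $\sum_ix^{(i)}=M\bar x$. Each $x^{(i)}$ has the law of $\tilde x$ and is independent of $A_i$.

Duality for (2) gives

$$
F_i(x)=\max\Big\{\sum_{e\in A_i}\mu'(e)(1-z_e(x)):\ \mu'\ge0,\ \ \mu'=0\text{ outside }A_i,\ \ \mu'(S)\le d_S\ \ \forall S\Big\}.
$$

Let $\mu_i$ be a maximizer at the point $\gamma x^{(i)}$. These vectors depend on the sample but not on $I$, so Lemma 2 applies to them. Setting coordinates of $\mu_i$ to zero preserves feasibility, and hence

$$
F_i(x_I)\ge\mu_i(U)-\sum_e\mu_i(e)\min\{1,z_e(x_I)\}.
$$

Sum over $i\in I$, take the expectation and use (11):

$$
\begin{aligned}
2\,\mathbb E_I\sum_{i\in I}F_i(x_I)&\ge(1-2\varepsilon)\mu(U)-(1+\varepsilon)\sum_{i=1}^M\sum_e\mu_i(e)z_e(x^{(i)})-2\varepsilon Mc\cdot\bar x\\
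&=(1-2\varepsilon)\sum_{i=1}^MF_i(\gamma x^{(i)})-2\varepsilon Mc\cdot\bar x.
\end{aligned}
$$

Adding the first-stage costs, we get

$$
\frac{1-2\varepsilon}M\sum_{i=1}^M\big[c\cdot\gamma x^{(i)}+F_i(\gamma x^{(i)})\big]\le(1+3\varepsilon)\,\mathbb E_I\Big[c\cdot x_I+\frac1q\sum_{i\in I}F_i(x_I)\Big].
$$

Now take the expectation over the sample. The left-hand side becomes $(1-2\varepsilon)\mathbb Ef(\gamma\tilde x)$. The bracket on the right is an SAA optimal value, so its expectation is at most $\mathsf{Opt}$. Finally, $(1+3\varepsilon)/(1-2\varepsilon)\le1+6\varepsilon$. ∎

**Proof of Theorem 2(i).** Take $\varepsilon:=\kappa/72$ and the least even $M$ satisfying (10). We have to make the averaging efficient and to raise the confidence.

Let $x'$ be the average of the SAA solutions over $\lceil2m^2\varepsilon^{-2}\log(n/\varepsilon)\rceil$ independently chosen $q$-element subsamples of the same $2q-1$ scenarios. Put $\hat x:=\gamma x'/(1-\varepsilon)$. SAA solutions lie in $[0,1]^m$, and $\gamma\le2$. By Hoeffding's inequality, the event $G$ that $z_e(\gamma x')\ge z_e(\gamma\tilde x)-\varepsilon$ for all $e$ has probability at least $1-\varepsilon$. On $G$ we have $(1-\varepsilon)(1-z_e(\hat x))\le1-z_e(\gamma\tilde x)$, whence

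$$
(1-\varepsilon)f(\hat x)\le c\cdot\gamma x'+\mathbb E_AF_A(\gamma\tilde x).
$$

The right-hand side is nonnegative and has expectation $\mathbb Ef(\gamma\tilde x)$. By Lemma 3,

$$
\mathbb E\big[(f(\hat x)-\mathsf{Opt})\mathbf 1_G\big]\le\Big(\frac{1+6\varepsilon}{1-\varepsilon}-(1-\varepsilon)\Big)\mathsf{Opt}\le9\varepsilon\,\mathsf{Opt}.
$$

So $\hat x$ is $\kappa/2$-optimal with probability at least $3/4-\varepsilon\ge1/2$.

Generate $L:=\lceil\log_2(2/\alpha)\rceil$ independent copies of $\hat x$. Return the copy with the least average cost on a fresh sample of size $N':=\lceil40\lambda\kappa^{-2}\log(2L/\alpha)\rceil$. With probability at least $1-\alpha/2$, some copy $y$ is $\kappa/2$-optimal. If a copy $x$ is not $\kappa$-optimal, then $f(x)-f(y)\ge\kappa f(x)/3$. The inequalities $F_A(0)-\lambda c\cdot x\le F_A(x)\le F_A(0)$, and the same ones for $y$, show that $\Delta:=F_A(x)-F_A(y)$ satisfies

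$$
|\Delta|\le\lambda f(x),\qquad\mathbb E\Delta^2\le\lambda f(x)\,\mathbb E|\Delta|\le2\lambda f(x)^2.
$$

By Bernstein's inequality, the average cost of $x$ fails to exceed that of $y$ with probability at most $\exp(-N'\kappa^2/(40\lambda))\le\alpha/(2L)$. A union bound gives confidence $1-\alpha$. The number $L(M-1)+N'$ of scenarios is within (8), and only polynomially many linear programs of polynomial size are solved. ∎

## 4 Lower estimates of the sample size

Suppose that $V\subset U$ is split into $2K$ possibly empty classes $V_{i,s}$, where $1\le i\le K$ and $s=\pm1$. For $\sigma\in\{\pm1\}^K$ and $T\subset V$ put

$$
R_\sigma:=\bigcup_iV_{i,\sigma_i},\qquad\delta(T):=2K\max_{i,s}|T\cap V_{i,s}|.
$$

The next lemma is an application of Assouad's method.

**Lemma 4** *Suppose that every singleton of $V\neq\emptyset$ is a trace, and that $c_S\ge|S\cap V|$ and $d_S=\delta(S\cap V)$ for all $S$. Let $g(\sigma)$ be the largest size of a subset of $R_\sigma$ which is a disjoint union of traces of sets with $c_S=|S\cap V|$. Assume that $\mathbb Eg(\sigma)\ge|V|/4$ for uniform $\sigma$. Then, for $\kappa\le1/40$, finding a $\kappa$-optimal point with probability $0.9$ under every distribution requires $N>K/(60000\kappa^2)$.*

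**Proof.** Put $v:=|V|$ and $\beta:=20\kappa\le1/2$. Let $P_\sigma$ give the scenario $V_{i,s}$ probability $(1+\beta s\sigma_i)/(2K)$. We may suppose that the method is also told the label $(i,s)$ of each scenario. Write $\zeta_e:=\min\{1,z_e(x)\}$, and $\tau_e:=s\sigma_i$ for $e\in V_{i,s}$.

The second-stage cost of $V_{i,s}$ equals $2K\sum_{e\in V_{i,s}}(1-\zeta_e)$. Indeed, singletons achieve this cost, and the constant $2K$ on $V_{i,s}$ is dual feasible. Since $c\cdot x\ge\sum_{e\in V}\zeta_e$, it follows that

$$
f(x)\ge f(0)-\beta\sum_{e\in V}\tau_e\zeta_e,\qquad\mathsf{Opt}\le f(0)-\beta g(\sigma)\le2v.
$$

Thus $f(x)-\mathsf{Opt}\ge\beta H$, where $H:=g(\sigma)-\sum_e\tau_e\zeta_e\le v$.

Let $\sigma$ be uniform, and let $x$ be computed from $N\le K/(150\beta^2)$ scenarios. If $\sigma'$ differs from $\sigma$ in one coordinate, the relative entropy of $P_\sigma$ with respect to $P_{\sigma'}$ is $\frac\beta K\log\frac{1+\beta}{1-\beta}\le3\beta^2/K$. By Pinsker's inequality, the two laws of the sample are within $1/10$ in total variation. Hence $\mathbb E[\tau_e\zeta_e]\le1/20$ for every $e$, and $\mathbb EH\ge v/5$. Therefore $H>v/10$ with probability at least $1/9$. On this event $f(x)-\mathsf{Opt}>2\kappa v\ge\kappa\,\mathsf{Opt}$. So for some $\sigma$ the method fails with probability greater than $0.1$. ∎

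**Proof of Theorem 2(ii).** Let $V$ attain the dimension $D$, and put $v:=|V|$. For each $R\subset V$ fix a partition $\Pi(R)$ into at most $v/D$ traces. In particular, all singletons of $V$ are traces. Call a trace *medium* if its size lies in $[D/8,1024D]$.

Let $R$ be a uniformly random subset of $V$. The parts of $\Pi(R)$ of size less than $D/8$ cover at most $v/8$ elements. Let $Y$ be the union of the parts of size greater than $1024D$. It is empty unless $v>1024D$. In the latter case, (3) with $t=v/(1024D)$ and $\theta=1/1024$ leaves at most $2^{12v/1024}$ possibilities for $Y$. A fixed set of size at least $v/32$ lies in $R$ with probability at most $2^{-v/32}$. So $\mathsf{Prob}\{|Y|\ge v/32\}\le2^{-20}$ and $\mathbb E|Y|\le v/16$. Consequently, the medium parts cover at least $5v/16$ elements in expectation.

Put

$$
K:=\max\Big\{1,\Big\lfloor\frac{\lambda D\log\lambda}{400\log(\lambda D)}\Big\rfloor\Big\},
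$$

and assign the elements of $V$ to the $2K$ classes independently and uniformly. Give a trace $T$ the costs $c_T:=\max\{|T|,D/8\}$ and $d_T:=\delta(T)$. *Keep* $T$ if it is a singleton or is medium, and if $d_T\le\lambda c_T$. All singletons are kept. Our subfamily contains one set for each kept trace, and its costs have spread at most $2^{13}$.

For uniform $\sigma$, the set $R_\sigma$ is a uniform subset of $V$, independent of the indices $i$ assigned to the elements. Condition on $R_\sigma$, and let $T\in\Pi(R_\sigma)$ be medium. If $K=1$, then $T$ is kept. In general, $T$ is kept unless some index occurs in it more than $a:=\lambda/2$ times the mean number $|T|/K$. For $\lambda\ge4$ we have $a\log a-a+1\ge(a\log a)/4\ge(\lambda\log\lambda)/16$. So for $K>1$, Chernoff's inequality bounds the probability that $T$ is not kept by

$$
K\exp\Big(-\frac{D\lambda\log\lambda}{128K}\Big)\le\lambda D\cdot(\lambda D)^{-3}\le\frac1{16}.
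$$

Hence some assignment has $\mathbb Eg(\sigma)\ge\frac{15}{16}\cdot\frac{5v}{16}\ge v/4$, and Lemma 4 gives (9). ∎

We next show that the parameter $\ell$ cannot be dropped from (8), although we do not determine the exact dependence on it. The construction adapts that of Pyber, Rödl and Szemerédi [19].

**Proposition 1** *There are problems (1) with $D\le32$ and $\lambda=8$ for which the sample size needed for relative accuracy $1/40$ and confidence $0.9$ is arbitrarily large.*

**Proof.** Fix $K$, and split $U=V$ into $2K$ equal classes, with $n\to\infty$. Enumerate the sign vectors as $\sigma^1,\dots,\sigma^h$, where $h=2^K$, and put $s_j:=(\log n)^{4^j}$. At level $j$, throw the elements of $R_{\sigma^j}$ independently into $\lceil n/s_j\rceil$ bins. The system consists of the bins of all levels, with $c_S=|S|$, and the singletons, with $c_S=K$. Let $d_S=\delta(S)$.

With probability tending to one, every bin receives from each of its $K$ classes between half and twice the mean number of elements. Then $d\le8c$. Also $g(\sigma)=n/2$ for all $\sigma$, so Lemma 4 gives $N\ge O(1)K$.

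We claim that, with probability tending to one, every set $V'$ of size $t\ge1$ has two or more elements in at most $9t$ bins. The levels with $s_j\ge n/t$ have at most $4t$ bins in total. At most one level satisfies $s_j<n/t\le s_j^4$, and it contributes at most $t/2$ bins. The other levels have $h\le s_j<(n/t)^{1/4}$. If they contribute $4t$ bins, choose a pair of elements of $V'$ in each of these bins. Pairs of the same level are disjoint, so the corresponding collisions are independent, and each has probability at most $s_j/n$. There are at most $(3n/t)^t$ choices of $V'$ and $(ht)^{4t}$ choices of the pairs with their levels. The probability of this event for a given $t$ is therefore at most

$$
(3n/t)^t\big[ht\,(n/t)^{1/4}/n\big]^{4t}\le(3t/n)^t.
$$

Only $t<n/s_1^4$ is relevant, and the sum over these $t$ tends to zero. This proves the claim.

Suppose that $V'$, of size $t$, attains a dimension $D>32$. In the partition of a uniformly random subset of $V'$, parts of size at most $8$ cover at most $t/4$ elements. So the larger parts cover at least $t/4$ elements in expectation. By the claim, this expectation is at most $9t\max_{j\ge9}j2^{-j}<t/4$, a contradiction. ∎

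## 5 Geometric set systems

An *$\epsilon$-net* of $V$ is a subset of $V$ which meets every trace of size at least $\epsilon|V|$.

**Proposition 2** *(i) If every $V\subset U$ has, for each $\epsilon\in[1/n,1]$, an $\epsilon$-net of size at most $\omega/\epsilon$, where $\omega\ge1$, then $D\le4\omega$.*

*(ii) Let $s\ge8$ and $h\ge s^s$. Suppose that a $v$-element set carries at least $vh/(2s)$ traces of size $s$, any two of which share at most one element, and that each element lies in at most $h$ of them. Then $D\ge s/(2C_0)$.*

**Proof.** (i) Let $V$ and $t$ attain $D$. We may assume that $|V|>2\omega$. For $\epsilon=2\omega/|V|$ there is a net of size at most $|V|/2$. Its complement is a union of at most $t$ traces, each of size less than $2\omega$. Hence $|V|\le4\omega t$.

(ii) Apply Theorem 1 with $k=s^2$ to the uniform distribution on these traces. By (4),

$$
\mathbb E\sum_{T\subset S,\ |T|\ge2}\phi(T)\le\frac2{sh},\qquad\mathbb E\sum_{e\in S}\phi(\{e\})\le\frac2s.
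$$

By Markov's inequality, for some $S$ satisfying (5) these two sums are at most $1/h$ and $1$, respectively. If its partition has a part with two or more elements, the product in (5) is at most $1/h\le s^{-s}$. Otherwise the product is at most $s^{-s}$ by the arithmetic–geometric mean inequality. Thus $s^{-2C_0D}\le s^{-s}$. ∎

In the following examples $U$ consists of $n$ points, and the sets are cut out of $U$ by geometric figures.

*Disks in the plane and half-spaces in $\mathbb R^3$.* These systems have $\epsilon$-nets of size $O(1)/\epsilon$ [15], so $D\le O(1)$. At fixed confidence, $O(1)\lambda\kappa^{-2}\log(\lambda/\kappa)$ scenarios suffice for costs of bounded spread, whatever $m$, $n$ and the distribution are. For arbitrary costs, $O(1)\lambda\kappa^{-2}[\log(\lambda/\kappa)+\log\log(n+2)]$ scenarios suffice.

*Axis-parallel rectangles.* There are $\epsilon$-nets of size $O(1)\epsilon^{-1}\log\log(3/\epsilon)$ [1], so $D\le O(1)\log\log(3n)$. For a lower estimate, take the van der Corput set of $n=2^a$ points, which has exactly one point in each half-open dyadic rectangle of area $1/n$. Let $s=2^b$, and consider the dyadic rectangles of area $s/n$ whose widths are powers of $1/s$. They form $\lfloor a/b\rfloor$ partitions of $U$ into $s$-element sets, and any two of them share at most one point. Proposition 2(ii) gives $D\ge O(1)\log\log n/\log\log\log n$ for large $n$.

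*Lines in the plane.* There are at most $n^2$ nonempty traces, so $D\le O(1)\log(2n)$. On the grid $\{1,\dots,s\}\times\{1,\dots,2sh\}$, consider the lines with integer slopes in $[1,h]$ and integer intercepts in $[1,sh]$. For $h=s^s$ they satisfy Proposition 2(ii), which gives $D\ge O(1)\log n/\log\log n$.

Hence, at fixed $\lambda\ge4$ and $\kappa\le1/40$ and with costs of spread at most $2^{13}$, covering by disks requires a bounded number of scenarios. For rectangles and for lines the worst-case number is unbounded for every method, although all three classes have bounded VC dimension.
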